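\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A note on the large deviations of the extreme eigenvalues in the spherical tensor model}
\author{Claude}
\date{Autonomous unpublished manuscript}
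\maketitle

\begin{abstract}
\noindent
We study the matrix $M_n=\sum_{\al=1}^m\tau_\al Y_\al Y_\al^T$, where each $Y_\al$ is a tensor product of a fixed number $k\ge2$ of independent uniform vectors on $S^{n-1}$ and $m/n^k\to c>0$. The weights $\tau_\al\ge0$ have a compactly supported limiting distribution, different from $\delta_0$, and no outliers. We prove that the largest eigenvalue of $M_n$ satisfies a large deviation principle with speed $n$. For $k=2$ we compute the rate function and find that it has infinitely many corners. Between two corners, an outlier is produced by exactly $r$ samples with equal pairwise overlaps, and $r$ increases by one at each corner. If $c<1$ and the weights stay away from zero, we also obtain the large deviation principle for the smallest nonzero eigenvalue, with an explicit rate function for every $k\ge2$.
\end{abstract}

\section{Introduction: Model and Main Results}

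Fix $k\ge2$. For $n\in\mathbb N$ and $m=m(n)$ with $m/n^k\to c\in(0,\infty)$, let
\begin{equation}\label{M}
M_n=\sum_{\al=1}^m\tau_\al Y_\al Y_\al^T,\qquad Y_\al=\y_\al^{(1)}\otimes\dots\otimes\y_\al^{(k)}\in\R^{n^k},
\end{equation}
where the $\y_\al^{(l)}$ are independent and uniform on $S^{n-1}$, and the weights $\tau_\al=\tau_\al(n)\ge0$ are nonrandom. The case of main interest is $k=2$. Suppose that the normalized counting measure of the weights converges weakly to a probability measure $\sigma$. Then the normalized counting measure of the eigenvalues of $M_n$ converges weakly, in probability, to a nonrandom measure $N$ (see \cite{Ly}). Its Stieltjes transform $f(z)=\int(\lambda-z)^{-1}N(d\lambda)$ solves
\begin{equation}\label{MP}
z=-\frac1{f(z)}+c\int\frac{\tau\,d\sigma(\tau)}{1+\tau f(z)}.
\end{equation}
The same limit appears for Gaussian samples in $\R^{n^k}$.

The tensor structure becomes visible in the fluctuations. For $k=2$ and general factors, the variance of a linear eigenvalue statistic is typically of order $n$ \cite{Ly}. For spherical factors this leading term vanishes. The resolvent traces then have bounded variance \cite{DKL} and are asymptotically Gaussian without normalization \cite{DK}, as they are for Wishart matrices.

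We ask whether fixing the lengths of the factors also restores the Wishart order of rare events. For Gaussian samples in $\R^{n^2}$, an eigenvalue to the right of $\supp N$ has probability exponentially small in $n^2$ (see \cite{Ma,HM}). For a tensor product of two Gaussian vectors, one unusually long factor creates an outlier at a cost exponential in $n$. In the spherical model this cannot happen. How unlikely is an outlier there, and what causes it?

To our knowledge only one-sided estimates are available. For complex factors and $\tau_\al=1$, Ambainis, Harrow and Hastings \cite{AHH} proved that $\|M_n\|\to(1+\sqrt c)^2$, with a concentration bound exponential in $n$. For subgaussian factors, Vershynin \cite{Ve} bounded the smallest nonzero eigenvalue from below with high probability. We determine the exact exponential rates for (\ref{M}) under the following assumptions.

\medskip\noindent
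\textbf{Condition A.} (i) The normalized counting measure of $\{\tau_\al\}$ converges weakly to $\sigma$, and $\max_\al\tau_\al\to\tau_+:=\max\supp\sigma\in(0,\infty)$.

\noindent(ii) In addition, $c<1$ and $\min_\al\tau_\al\to\tau_-:=\min\supp\sigma>0$.
\medskip

Part (ii) is needed only for the lower edge. Let $X$ be the $n^k\times m$ matrix with columns $\sqrt{\tau_\al}Y_\al$, and let $\lmax$ and $\lmin$ be the extreme eigenvalues of $\Gamma=X^TX$. Thus $\lmax=\|M_n\|$. Under (ii) and for large $n$, $\lmin$ is almost surely the smallest nonzero eigenvalue of $M_n$. Put $\lambda_+=\max\supp N$. Under (ii) we have $N(\{0\})=1-c$, and $\lambda_-:=\min(\supp N\setminus\{0\})$ is positive by comparison with constant weights. Define
\[
w(x)=-\frac1{f(x)},\qquad
\theta(x)=\begin{cases}w(x)/\tau_+,&x>\lambda_+,\\ w(x)/\tau_-,&0<x<\lambda_-.\end{cases}
\]
By \cite[Theorem 4.1]{SC}, if $x\notin\supp N$ then $f(x)\ne0$ and $w(x)\notin\supp\sigma$. Also $w'>0$, $w(\infty)=\infty$ and $w(0+)=0$. Hence $\theta(x)>1$ for $x>\lambda_+$, and $0<\theta(x)<1$ for $0<x<\lambda_-$.

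A correlation matrix is a real positive semidefinite matrix with unit diagonal, and $\circ$ denotes the entrywise product. For correlation matrices $A_1,\dots,A_k$ of a common size, put
\[
\cE(A_1,\dots,A_k)=-\frac12\sum_{l=1}^k\log\det A_l .
\]
Let
\begin{align}
J_k(\theta)&=\inf\{\cE(A_1,\dots,A_k):\ \lmax(A_1\circ\dots\circ A_k)\ge\theta\},&&\theta>1,\label{J}\\
J_k(\theta)&=-\frac k2\log\big(1-(1-\theta)^{2/k}\big),&&0<\theta<1,\label{Jm}
\end{align}
where the infimum runs over matrices of all finite sizes.

\begin{thm}\label{t1}
Let $k\ge2$ be fixed.

\noindent\textup{(a)} Under Condition A(i), $\lmax$ satisfies the large deviation principle with speed $n$ and good rate function
\[
\cI_+(x)=J_k(\theta(x))\ \text{ for }x>\lambda_+,\qquad \cI_+(\lambda_+)=0,\qquad \cI_+=\infty\ \text{ elsewhere}.
\]
\textup{(b)} Under Conditions A(i) and A(ii), $\lmin$ satisfies the large deviation principle with speed $n$ and good rate function
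\[
\cI_-(x)=J_k(\theta(x))\ \text{ for }0<x<\lambda_-,\qquad \cI_-(\lambda_-)=0,\qquad \cI_-=\infty\ \text{ elsewhere}.
\]
\end{thm}

The problem (\ref{J}) is not convex and its dimension is unbounded. Our second result solves it for two factors. For $r>\theta>1$ put
\begin{equation}\label{Fr}
\rho_r(\theta)=\sqrt{\frac{\theta-1}{r-1}},\qquad
F_r(\theta)=-\log\big(1+(r-1)\rho_r\big)-(r-1)\log(1-\rho_r).
\end{equation}

\begin{thm}\label{t2}
For every $\theta>1$,
\begin{equation}\label{J2}
J_2(\theta)=\min\{F_r(\theta):\ r\in\mathbb N,\ r>\theta\}.
\end{equation}
For each integer $r\ge2$, the equation $F_r=F_{r+1}$ has exactly one solution $\theta_r$ in $(1,r)$. With $\theta_1=1$, the sequence $\theta_1<\theta_2=3/2<\theta_3<\dots$ tends to infinity. On $(\theta_{r-1},\theta_r)$ the minimum in (\ref{J2}) is attained only at $r$, and $J_2$ is not differentiable at any $\theta_r$, $r\ge2$.
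\end{thm}

The integer $r$ is the number of samples responsible for the outlier.

\begin{thm}\label{t3}
Let $k=2$ and assume Condition A(i). Let $x>\lambda_+$ satisfy $\theta_{r-1}<\theta(x)<\theta_r$, put $\rho=\rho_r(\theta(x))$, and let $\eps>0$. Conditionally on $\lmax\ge x$, with probability tending to one there is a set $S$ of exactly $r$ indices such that
\[
\Big|\,|(\y_\al^{(l)},\y_\beta^{(l)})|-\rho\,\mathbf 1_{\{\al,\beta\in S\}}\Big|\le\eps
\qquad\text{for all }1\le\al<\beta\le m,\ l=1,2.
\]
\end{thm}

\begin{rem}
(i) Let $k=2$ and $\tau_\al=1$. Then $\lambda_\pm=(1\pm\sqrt c)^2$ and
\[
\theta(x)=\tfrac12\Big(x+1-c\pm\sqrt{(x+1-c)^2-4x}\Big),
\]
with the upper sign for $x>\lambda_+$. For $c<1$ and $0<x<\lambda_-$ we get $\PP\{\lmin\le x\}=\theta(x)^{n+o(n)}$. Since $\theta(x)\to1\pm\sqrt c$ as $x\to\lambda_\pm$, the rate functions jump at the edges. For $c\le1/4$ both jumps equal $-\log(1-\sqrt c)$.

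(ii) We do not evaluate (\ref{J}) for $k\ge3$, and we make no claim about the lower edge for $c\ge1$.
\end{rem}

The passage from $\theta$ to $x$ is the usual formula for an outlier of a finite rank perturbation \cite{BBP}; for large deviations of such perturbations see \cite{BGM}. Augeri \cite{Au} showed that a few large entries govern the largest eigenvalue of Wigner matrices without Gaussian tails. Ganguly and Nam \cite{GN} obtained a minimum over clique sizes for sparse Gaussian networks. Our results follow the same picture, but the entries of $\Gamma$ are dependent and cannot be truncated one at a time. We use instead the idea, familiar from Gaussian chaos \cite{Le90}, that by concentration of measure a rare configuration is a bounded shift of a typical one. The main new steps are an estimate of the resolvent that is uniform over product vectors (Lemmas \ref{l:poly} and \ref{l:res}) and the description of the minimizers in (\ref{J}) for $k=2$ (Lemma \ref{l:opt}).

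Section 2 contains the probabilistic estimates. Sections 3, 4 and 5 prove the three theorems in turn.

\section{Notations and preliminary results}

Condition A(i) is assumed throughout, and A(ii) is assumed in every statement about the lower edge. We take $n$ so large that $\max_\al\tau_\al\le\tau_*:=2\tau_+$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. Constants $C$ do not depend on $n$ and may depend on $k,c,\sigma$. For $S\subset\{1,\dots,m\}$, let $X_S$ consist of the columns of $X$ indexed by $S$, and put
\[
\Gamma_S=X_S^TX_S,\qquad M^S=M_n-X_SX_S^T,\qquad G^S(x)=(M^S-x)^{-1}.
\]
The set of tensor products of $k$ unit vectors of $\R^n$ is denoted by $\cU$.

A configuration $\omega=(\y_\al^{(l)})$ is a point of $(S^{n-1})^{km}$, which carries the Euclidean distance of $\R^{nkm}$. By concentration of measure on products of spheres \cite[Theorem 2.4]{Le}, there is an absolute constant $c_0>0$ such that
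\begin{equation}\label{conc}
\PP\{\dist(\omega,\cG)\ge R\}\le2e^{-c_0nR^2}\qquad\text{whenever }\PP(\cG)\ge1/2 .
\end{equation}
The map $\omega\mapsto X$ is $\sqrt{k\tau_*}$-Lipschitz for the norm $\|\cdot\|_{HS}$. For a fixed unit vector $u$ we also have
\begin{equation}\label{cap}
\PP\{|(\y_\al^{(l)},u)|>t\}\le2e^{-nt^2/2}.
\end{equation}
Call $\omega$ \emph{separated} if $|(\y_\al^{(l)},\y_\beta^{(l)})|\le n^{-1/3}$ for all $l$ and all $\al\ne\beta$. By (\ref{cap}), this holds with probability tending to one.

We first locate the typical edges. This is a direct application of the following theorem of Bandeira, Boedihardjo and van Handel \cite[Theorem 2.1 of the arXiv version]{BBvH}. Let $Z=Z_0+\sum_jg_jZ_j$, where the $Z_j$ are symmetric $d\times d$ matrices and the $g_j$ are independent standard Gaussians. Let $Z_{\rm free}=Z_0\otimes1+\sum_jZ_j\otimes s_j$, where $(s_j)$ is a free semicircular family. Put
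\[
\varsigma^2=\Big\|\sum_{j\ge1}Z_j^2\Big\|,\qquad v^2=\sup_{\|Q\|_{HS}\le1}\sum_{j\ge1}|\Tr Z_jQ|^2 .
\]
Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $Z$ is within distance $C(\sqrt{v\varsigma}\,(\log d)^{3/4}+vt)$ of the spectrum of $Z_{\rm free}$.

\begin{lem}\label{l:edge}
We have $\lmax\to\lambda_+$ and $\lmin\to\lambda_-$ in probability. For each $\eps>0$ there is $c_\eps>0$ such that, for large $n$, the events $\{\lmax\le\lambda_+-\eps\}$ and $\{\lmin\ge\lambda_-+\eps\}$ have probability at most $e^{-c_\eps n^k}$.
\end{lem}

\begin{proof}
Take an open interval of positive $N$-measure. The number of eigenvalues of $M_n$ in it has mean of order $n^k$. By interlacing, this number changes by a bounded amount when one sample is replaced. The bounded differences inequality gives the second assertion.

It remains to fix $x>\lambda_+$, or $0<x<\lambda_-$, and to show that with probability tending to one $\Gamma\le x+o(1)$, respectively $\Gamma\ge x-o(1)$. Put
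\[
w=w(x),\qquad\Lambda=\diag(\tau_\al),\qquad D=|w-\Lambda|^{-1},\qquad a=c\int\frac{\tau\,d\sigma(\tau)}{|w-\tau|}.
\]
By Condition A, $\|D\|$ is bounded. By (\ref{MP}), $x=(1+a)w$ in the first case, and $x=(1-a)w$ with $a<1$ in the second.

Write $Y_\al=\y_\al^{(1)}\otimes Y_\al'$ and $\y_\al^{(1)}=\xi_\al/|\xi_\al|$ with independent $\xi_\al\sim\mathcal N(0,I/n)$. Since $\max_\al\big||\xi_\al|-1\big|\to0$ in probability, we may replace $\y_\al^{(1)}$ by $\xi_\al$. Conditionally on the $Y'_\al$, we then have $X=\sum_jg_jB_j$, where $j=(i,\al)$ and $B_j=\sqrt{\tau_\al/n}\,(e_i\otimes Y'_\al)e_\al^T$. The $B_j$ are orthogonal in the Hilbert--Schmidt sense, $\|B_j\|_{HS}^2\le\tau_*/n$, and
\[
\sum_jB_j^TB_j=\Lambda,\qquad\sum_jB_jDB_j^T=I_n\otimes\frac1n\sum_\al\tau_\al D_{\al\al}Y'_\al Y_\al'^T .
\]
The last sum has mean $(a+o(1))I$, and its terms are independent, positive semidefinite and of norm $O(1/n)$. By the matrix Bernstein inequality \cite{Tr}, its norm $a_n$ tends to $a$ in probability. In the same way, $\|\sum_jB_jB_j^T\|\le C$ with probability tending to one.

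Realize $s_j=\ell_j+\ell_j^*$ by creation operators with $\ell_i^*\ell_j=\delta_{ij}$. Then $X_{\rm free}=W_1+W_2$, where $W_1=\sum_jB_j\otimes\ell_j$ and $W_2=\sum_jB_j\otimes\ell_j^*$. We have $W_1^*W_1=\Lambda$ and $\|W_2DW_2^*\|=a_n$. The latter gives $W_2^*W_2\le a_n|w-\Lambda|$. In the two cases respectively, the Cauchy--Schwarz inequality yields
\begin{align*}
X_{\rm free}^*X_{\rm free}&\le(1+a)\Lambda+(a^{-1}+1)a_n(w-\Lambda)=x+o(1),\\
X_{\rm free}^*X_{\rm free}&\ge(1-a)\Lambda-(a^{-1}-1)a_n(\Lambda-w)=x+o(1).
\end{align*}
Apply the quoted theorem to $Z=\left(\begin{smallmatrix}I&X\\X^T&0\end{smallmatrix}\right)$, with $\varsigma=O(1)$, $v=O(n^{-1/2})$ and $t=\log n$. A number $z\ne1$ is in the spectrum of $Z$ if and only if $z(z-1)$ is in the spectrum of $X^TX$, and the same holds in the free model. An eigenvalue $\lambda$ of $X^TX$ corresponds to $z=(1-\sqrt{1+4\lambda})/2\le0$. Hence $\lambda$ is within $o(1)$ of the spectrum of $X_{\rm free}^*X_{\rm free}$.
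\end{proof}

By Lemma \ref{l:edge} and (\ref{conc}), there is $K=K(k,c,\sigma)$ such that for large $n$
\begin{equation}\label{K}
\PP\{\|M_n\|>K\}\le e^{-2n}.
\end{equation}
The next lemma says that a bounded shift of a separated configuration acts on $X$ essentially through a bounded number of columns. It fails for $k=1$. A tilde marks the quantities built from $\tilde\omega$.

\begin{lem}\label{l:shift}
Let $R\ge1$, $0<\delta\le1$ and $n\ge\delta^{-6}$. If $\omega$ is separated and $\dist(\omega,\tilde\omega)\le R$, then there is a set $S_0$ with
\[
|S_0|\le R^2/\delta^2,\qquad\|\tilde X_{S_0^c}-X_{S_0^c}\|\le CR\delta .
\]
\end{lem}

\begin{proof}
Put $h_\al^{(l)}=\tilde\y_\al^{(l)}-\y_\al^{(l)}$ and $d_\al^2=\sum_l|h_\al^{(l)}|^2$, so that $\sum_\al d_\al^2\le R^2$. Let $S_0=\{\al:d_\al>\delta\}$. For $\al\notin S_0$ we have
\[
\tilde Y_\al-Y_\al=\sum_{l=1}^kD_\al^{(l)}+Q_\al,\qquad|Q_\al|\le2^kd_\al^2,
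\]
where $D_\al^{(l)}$ is $Y_\al$ with its $l$th factor replaced by $h_\al^{(l)}$. The matrix with columns $Q_\al$ has Hilbert--Schmidt norm at most $2^kR\delta$. For fixed $l$, the Gram matrix of the $D_\al^{(l)}$ has diagonal entries at most $\delta^2$. Since $k\ge2$, its other entries are at most $n^{-1/3}d_\al d_\beta$ in modulus. So its norm is at most $\delta^2+R^2n^{-1/3}\le2R^2\delta^2$.
\end{proof}

Put $\mu_d=\int\lambda^dN(d\lambda)$. In the following lemma only one of the two vectors is required to be almost orthogonal to the samples. This asymmetry is what allows the induction.

\begin{lem}\label{l:poly}
For every integer $d\ge0$ and every $\eps>0$ there is $\eta=\eta(d,\eps,k,c,\sigma)>0$ such that for large $n$, with probability at least $1-e^{-n}$,
\[
|((M_n^d-\mu_d)U,V)|\le\eps\qquad\text{for all }U,V\in\cU\text{ with }\max_\al|(U,Y_\al)|\le\eta .
\]
\end{lem}

\begin{proof}
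Write $M=M_n$. We first show that, uniformly over nonrandom $U,V\in\cU$,
\begin{equation}\label{fixed}
((M^d-\mu_d)U,V)\to0\quad\text{in probability}.
\end{equation}
Let $O=O_1\otimes\dots\otimes O_k$, where the $O_l$ are independent Haar matrices in $SO(n)$. Then $O^TMO$ has the law of $M$. For fixed $M$, the variable $(M^dOU,OV)$ has mean $n^{-k}\Tr M^d\,(U,V)$ and is $2\|M\|^d$-Lipschitz in each $O_l$. By the Poincar\'e inequality on $SO(n)^k$, its variance is $O(\|M\|^{2d}/n)$. By (\ref{K}) and the convergence of the counting measure, $n^{-k}\Tr M^d\to\mu_d$ in probability. This proves (\ref{fixed}).

The lemma is trivial for $d=0$. Assume it for all degrees less than $d$. Let $R\ge1$, $\delta=R^{-2}$ and $\eta=R^{-7}$. Below, the constants $C$ may depend on $d$ but not on $R$. Fix $U,V\in\cU$, and let $\cG$ be the set of separated configurations with
\begin{gather*}
\|M\|\le K,\qquad\max_\al|(U,Y_\al)|\le\eta,\qquad|((M^d-\mu_d)U,V)|\le1/R,\\
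\max_{j<d}\ \sup_{W\in\cU}|((M^j-\mu_j)U,W)|\le\eta .
\end{gather*}
By (\ref{cap}), (\ref{K}), (\ref{fixed}) and the induction hypothesis, $\PP(\cG)\to1$ uniformly in $U,V$.

Suppose that $\tilde\omega$ is within distance $R$ of some $\omega\in\cG$, that $\|\tilde M\|\le K$, and that $\max_\al|(U,\tilde Y_\al)|\le2\eta$. Taking $W=Y_\al$ and $W=\tilde Y_\al$, we find
\[
|(M^jU,Y_\al)|+|(M^jU,\tilde Y_\al)|\le C\eta\qquad\text{for all }\al\text{ and all }j<d .
\]
By Lemma \ref{l:shift}, $\tilde M-M$ is within $C/R$ in norm of $\sum_{\al\in S_0}\tau_\al(\tilde Y_\al\tilde Y_\al^T-Y_\al Y_\al^T)$, where $|S_0|\le R^6$. Hence
\[
|(\tilde M-M)M^jU|\le C/R+CR^6\eta\le C/R,\qquad j<d.
\]
Since $\tilde M^d-M^d=\sum_{j<d}\tilde M^{d-1-j}(\tilde M-M)M^j$, we obtain $|((\tilde M^d-\mu_d)U,V)|\le C/R$. By (\ref{conc}), this means that
\[
\PP\Big\{\|M\|\le K,\ \max_\al|(U,Y_\al)|\le2\eta,\ |((M^d-\mu_d)U,V)|>C/R\Big\}\le2e^{-c_0nR^2}.
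\]

The set $\cU$ has an $\eta$-net of at most $(3kR^7)^{kn}$ points. For large $R$ we have $2(3kR^7)^{2kn}e^{-c_0nR^2}\le e^{-2n}$. So, with probability at least $1-2e^{-2n}$, we have $\|M\|\le K$ and the event above fails for every pair of net points. If $\max_\al|(U,Y_\al)|\le\eta$, then the net point nearest to $U$ satisfies the same bound with $2\eta$. Replacing $U,V$ by their nearest net points changes the bilinear form by at most $C\eta$. It remains to take $R$ so large that $C/R+C\eta\le\eps$.
\end{proof}

\begin{lem}\label{l:res}
Let $x>\lambda_+$ (respectively $0<x<\lambda_-$) and $\eps>0$. There is $\eta=\eta(x,\eps)>0$ with the following property. Let $\cG_S(x,\eps)$ be the event, depending only on the samples outside $S$, that $\Gamma_{S^c}<x$ (respectively $\Gamma_{S^c}>x$) and
\[
|((G^S(x)-f(x))U,V)|\le\eps\qquad\text{for all }U,V\in\cU\text{ with }\max_{\al\notin S}|(U,Y_\al)|\le\eta .
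\]
Then $\PP\big(\bigcap_{|S|\le s}\cG_S(x,\eps)\big)\to1$ for every fixed $s$.
\end{lem}

\begin{proof}
By Lemma \ref{l:edge}, there is a compact interval $\Delta$ to the left (respectively right) of $x$ such that $\supp N\subset\Delta\cup\{0\}$ and, with probability tending to one, $\Delta$ contains the spectrum of $\Gamma$. On this event $\Delta$ contains the spectra of all $\Gamma_{S^c}$, and $\Delta\cup\{0\}$ contains those of all $M^S$. Approximate $(\lambda-x)^{-1}$ on $\Delta\cup\{0\}$ within $\eps/3$ by a polynomial. Then apply Lemma \ref{l:poly} to each monomial and each $M^S$.

Deleting at most $s$ weights for each $n$ preserves Condition A with the same $c$ and $\sigma$. Hence $\eta$ does not depend on $s$. Choosing the worst $S$ for each $n$ shows that the failure probability is $O(e^{-n})$ uniformly in $|S|\le s$. There are at most $(m+1)^s$ such sets, so a union bound completes the proof.
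\end{proof}

We will use Lemma \ref{l:res} as follows. Let $S\ne\emptyset$, $w=w(x)$ and
\[
E_S(x)=X_S^T(G^S(x)-f(x))X_S .
\]
Since $X_{S^c}(\Gamma_{S^c}-x)^{-1}X_{S^c}^T=I+xG^S(x)$, the Schur complement of $\Gamma_{S^c}-x$ in $\Gamma-x$ equals
\[
-x\big(I+X_S^TG^S(x)X_S\big)=\frac xw\big(\Gamma_S-wE_S(x)-w\big).
\]
Therefore, on $\cG_S(x,\eps)$,
\begin{equation}\label{crit}
\begin{aligned}
\lmax\ge x&\iff\lmax(\Gamma_S-wE_S(x))\ge w&&(x>\lambda_+),\\
\lmin\le x&\iff\lmin(\Gamma_S-wE_S(x))\le w&&(0<x<\lambda_-).
\end{aligned}
\end{equation}

\section{Proof of Theorem \ref{t1}}

Let $A_l(S)$ be the Gram matrix of $(\y_\al^{(l)})_{\al\in S}$. Then $H(S)=A_1(S)\circ\dots\circ A_k(S)$ is the Gram matrix of $(Y_\al)_{\al\in S}$. We first show that an outlier can be detected on a bounded number of samples.

\begin{lem}\label{l:red}
Let $x>\lambda_+$, $0<\theta'<\theta(x)$ and $L>0$. There is $s$ such that for large $n$
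\[
\PP\{\lmax\ge x,\ \text{and }\lmax(H(S))<\theta'\text{ for all }|S|=s\}\le e^{-Ln}.
\]
If $0<x<\lambda_-$ and $\theta'>\theta(x)$, the same holds for the event that $\lmin\le x$ and $\lmin(H(S))>\theta'$ for all $|S|=s$.
\end{lem}

\begin{proof}
Consider the upper edge. We choose the constants in the following order. Take $x_0\in(\lambda_+,x)$ with $w_0:=w(x_0)>\tau_+\theta'$, and then $\eps\in(0,x-x_0)$ with
\begin{equation}\label{eps}
w_0-(2\tau_*w_0+1)\eps>\tau_+\theta' .
\end{equation}
Take $R\ge1$ with $c_0R^2\ge L+1$. Take $\delta$ so small that the first bound in (\ref{hat}) below is at most $\eps$. Finally put
\[
s_0=R^2/\delta^2,\qquad\eta_0=\eta(x_0,\eps/s_0),\qquad s=\lceil s_0(1+2\eta_0^{-2})\rceil .
\]
Let $\cG$ be the set of separated configurations with $\|M_n\|\le K$ that belong to $\cG_S(x_0,\eps/s_0)\cap\cG_S(x_0,\eps/s)$ for all $|S|\le s$. Then $\PP(\cG)\to1$. By (\ref{conc}), it is enough to show that the event in the lemma contains no $\tilde\omega$ within distance $R$ of a point $\omega\in\cG$.

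Take such a pair, and let $S_0$ be given by Lemma \ref{l:shift}. Let $\hat\omega$ agree with $\tilde\omega$ on $S_0$ and with $\omega$ elsewhere. Since $\|\tilde X\|,\|\hat X\|\le CR$, we have
\begin{equation}\label{hat}
\|\tilde\Gamma-\hat\Gamma\|\le CR^2\delta\le\eps .
\end{equation}
Put
\[
S=S_0\cup\{\beta:\ |(\tilde Y_\al,Y_\beta)|>\eta_0\text{ for some }\al\in S_0\}.
\]
As $\omega$ is separated, for large $n$ any $\lfloor2\eta_0^{-2}\rfloor+1$ of the vectors $Y_\beta$ have a Gram matrix of norm at most $2$. So a unit vector has overlap greater than $\eta_0$ with at most $2\eta_0^{-2}$ of the $Y_\beta$. It follows that $|S|\le s$.

Outside $S$ the configurations $\hat\omega$ and $\omega$ coincide. For $\al\in S_0$, the overlaps of $\hat Y_\al$ with the samples outside $S$ are at most $\eta_0$. Hence the entries of $\hat E_S(x_0)$ in $S_0\times S_0$ are at most $\tau_*\eps/s_0$ in modulus. For $\al\in S\setminus S_0$, these overlaps are at most $n^{-1/3}\le\eta(x_0,\eps/s)$. Hence all the other entries are at most $\tau_*\eps/s$ in modulus. Thus $\|\hat E_S(x_0)\|\le2\tau_*\eps$.

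If $\lmax(\tilde\Gamma)\ge x$, then $\lmax(\hat\Gamma)\ge x_0$, and in particular $S\ne\emptyset$. By (\ref{crit}) and (\ref{hat}),
\[
\lmax(\tilde\Gamma_S)\ge w_0-2\tau_*w_0\eps-\eps .
\]
Since $\lmax(\tilde\Gamma_S)\le\max_\al\tau_\al\cdot\lmax(\tilde H(S))$, (\ref{eps}) gives $\lmax(\tilde H(S))\ge\theta'$ for large $n$. By interlacing, this remains true when $S$ is enlarged to exactly $s$ elements.

For the lower edge, take $x_0\in(x,\lambda_-)$ and $\eps<x_0-x$ with $w_0+(2\tau_*w_0+1)\eps<\tau_-\theta'$. The construction of $S$ and the bound on $\hat E_S(x_0)$ do not change. We conclude by the second line of (\ref{crit}) and the inequality $\lmin(\tilde\Gamma_S)\ge\min_\al\tau_\al\cdot\lmin(\tilde H(S))$.
\end{proof}

\begin{lem}\label{l:J}
\textup{(i)} On $(1,\infty)$ the function $J_k$ is finite, nondecreasing and locally Lipschitz, and $J_k(\theta)\to\infty$ as $\theta\to\infty$. The inequality in (\ref{J}) may be replaced by an equality.

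\noindent\textup{(ii)} Let $0<\theta<1$. If $\lmin(A_1\circ\dots\circ A_k)\le\theta$, then $\cE(A_1,\dots,A_k)\ge J_k(\theta)$. There are $2\times2$ matrices for which both inequalities are equalities.
\end{lem}

\begin{proof}
(i) Matrices of size greater than $\theta$ with constant off-diagonal entries show that $J_k(\theta)<\infty$. Monotonicity is clear. If $\nu_i$ are the eigenvalues of $A_l-I$, then $\sum_i\nu_i=0$, and so
\begin{equation}\label{chi}
-\log\det A_l=\sum_i\big(\nu_i-\log(1+\nu_i)\big).
\end{equation}
Each term is nonnegative. Hence $\cE\le L$ implies, whatever the size of the matrices,
\begin{equation}\label{apriori}
C_L^{-1}\le A_l\le C_L,\qquad\|A_l-I\|_{HS}\le C_L .
\end{equation}
Since $\|A_1\circ\dots\circ A_k-I\|_{HS}\le\|A_1-I\|_{HS}$, it follows that $J_k(\theta)\to\infty$.

Now replace every $A_l$ by $I+u(A_l-I)$. This multiplies $A_1\circ\dots\circ A_k-I$ by $u^k$. By (\ref{chi}), it strictly decreases a positive $\cE$ when $0<u<1$, which proves the last assertion. By (\ref{chi}) and (\ref{apriori}), it increases $\cE$ by at most $C'_L(u-1)$ when $1\le u\le1+1/C'_L$. This gives the Lipschitz property.

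(ii) Put $\phi(t)=1-(1-t)^{2/k}$ on $[0,1]$. This function is increasing, and it is the generating function of a positive integer random variable. Chebyshev's inequality for two decreasing functions of this variable gives $\phi(tt')\ge\phi(t)\phi(t')$. We prove by induction on the size $s$ that
\begin{equation}\label{phi}
\phi\big(\lmin(A_1\circ\dots\circ A_k)\big)\ge\prod_l(\det A_l)^{1/k},
\end{equation}
which implies the required inequality. The case $s=1$ is trivial.

Let $A_l$ be the Gram matrix of unit vectors $z_1^{(l)},\dots,z_s^{(l)}$, and put $Z_i=\bigotimes_lz_i^{(l)}$. Let $A_l'$ be the Gram matrix of the first $s-1$ vectors, and $\lambda'=\lmin(A_1'\circ\dots\circ A_k')\le1$. Let $a_l$ be the length of the projection of $z_s^{(l)}$ on the span of the preceding vectors, and $\kappa=\prod_la_l$. Then $\det A_l=(1-a_l^2)\det A_l'$. For $Z'=\sum_{i<s}v_iZ_i$ we have $|(Z_s,Z')|\le\kappa|Z'|$, so
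\[
|v_sZ_s+Z'|^2\ge(1-\kappa)(v_s^2+|Z'|^2)\ge(1-\kappa)\lambda'|v|^2 .
\]
The left side of (\ref{phi}) is therefore at least $\phi(1-\kappa)\phi(\lambda')$. By the inequality of arithmetic and geometric means,
\[
\phi(1-\kappa)=1-\prod_la_l^{2/k}\ge\prod_l(1-a_l^2)^{1/k}.
\]
This completes the induction. Equality holds for $s=2$ when all off-diagonal entries are $(1-\theta)^{1/k}$.
\end{proof}

We can now prove the theorem. For $|S|=s\le n$, the matrices $A_l(S)$ are independent, and their off-diagonal entries have density proportional to $(\det A_l)^{(n-s-1)/2}$ \cite[Theorem 5.1.3]{Mu}. By Laplace's method, for fixed $s$,
\begin{equation}\label{gram}
\begin{gathered}
(A_1(S),\dots,A_k(S))\text{ satisfies the large deviation principle}\\
\text{with speed $n$ and rate function }\cE .
\end{gathered}
\end{equation}

\emph{Upper bound.} Let $x>\lambda_+$ and $1<\theta'<\theta(x)$. By Lemma \ref{l:red} and (\ref{gram}),
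\[
\PP\{\lmax\ge x\}\le e^{-Ln}+m^se^{-nJ_k(\theta')+o(n)} .
\]
Letting $n\to\infty$, then $L\to\infty$ and $\theta'\uparrow\theta(x)$, we get
\[
\limsup_{n\to\infty}n^{-1}\log\PP\{\lmax\ge x\}\le-\cI_+(x).
\]
The function $\cI_+$ is nondecreasing on $[\lambda_+,\infty)$, and by Lemma \ref{l:edge} deviations below $\lambda_+$ are negligible at speed $n$. This gives the upper bound for all closed sets.

\emph{Lower bound.} At $x=\lambda_+$ it follows from Lemma \ref{l:edge}. Let $x>\lambda_+$ and $0<\eps<x-\lambda_+$. Take positive definite correlation matrices $A_l$ of some size $s$ with $\lmax(A_1\circ\dots\circ A_k)=\theta(x)$. Since $\tau_+\in\supp\sigma$, there are nonrandom sets $S=S_n$ of $s$ indices whose weights tend to $\tau_+$. By (\ref{gram}), the event $\max_l\|A_l(S)-A_l\|<\delta$ has probability at least $e^{-n\cE(A_1,\dots,A_k)-o(n)}$.

Condition on any values of the samples in $S$ that lie in this event. By Lemma \ref{l:res} and (\ref{cap}), with conditional probability tending to one uniformly, both events $\cG_S(x\pm\eps,\delta)$ occur and $|(Y_\al,Y_\beta)|\le n^{-1/3}$ for all $\al\in S$, $\beta\notin S$. Then
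\[
\|E_S(x\pm\eps)\|\le s\tau_*\delta,\qquad\lmax(\Gamma_S)=w(x)+O(\delta)+o(1).
\]
As $w(x-\eps)<w(x)<w(x+\eps)$, for small $\delta$ the criterion (\ref{crit}) gives $|\lmax-x|\le\eps$. Optimizing over the $A_l$ with the help of Lemma \ref{l:J}(i), we obtain
\[
\liminf_{n\to\infty}n^{-1}\log\PP\{|\lmax-x|\le\eps\}\ge-\cI_+(x).
\]
The level sets of $\cI_+$ are compact by Lemma \ref{l:J}(i). This proves (a).

For (b), the upper bound follows in the same way from the second part of Lemma \ref{l:red} and Lemma \ref{l:J}(ii). For the lower bound we use the $2\times2$ matrices of Lemma \ref{l:J}(ii), two indices whose weights tend to $\tau_-$, and the second line of (\ref{crit}). Finally, $\lmin\ge0$ and $\cI_-(x)\to\infty$ as $x\downarrow0$. This covers the points $x\le0$ and shows that $\cI_-$ is good.\qed

\section{Proof of Theorem \ref{t2}}

We write $A,B$ for $A_1,A_2$. Let $C_r(\rho)$ be the $r\times r$ correlation matrix whose off-diagonal entries all equal $\rho$. Its eigenvalues are $1+(r-1)\rho$ and, $r-1$ times, $1-\rho$. For $A=B=C_r(\rho_r(\theta))$ we thus have $\lmax(A\circ B)=\theta$ and $\cE(A,B)=F_r(\theta)$.

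\begin{lem}\label{l:opt}
Let $s>\theta>1$, and let $(A,B)$ minimize $\cE$ among the pairs of $s\times s$ correlation matrices with $\lmax(A\circ B)\ge\theta$. Then, after a common permutation of the indices and separate conjugations by diagonal sign matrices,
\[
A=B=C_r(\rho_r(\theta))\oplus I_{s-r}\qquad\text{for some integer }r\in(\theta,s].
\]
\end{lem}

\begin{proof}
\emph{Step 1: reduction to one irreducible matrix.} The minimum is finite, so $A$ and $B$ are positive definite. The scaling in the proof of Lemma \ref{l:J}(i) shows that $\lmax(A\circ B)=\theta$. Take a corresponding eigenvector $v$ with minimal support $F$, and put $r=|F|\ge2$. The principal submatrices $A_F,B_F$ also satisfy the constraint. By the inequalities of Fischer and Hadamard, $\det A\le\det A_F$, with equality only if $A=A_F\oplus I$. The same holds for $B$. So both matrices have this form, and we discard the identity blocks.

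The matrix $A\circ B$ is now irreducible, by minimality of $F$. After conjugating $B$ by a sign matrix, we may assume that all $v_i>0$. The average $\bar A=(A+B)/2$ satisfies $\bar A_{ij}^2\ge A_{ij}B_{ij}$, so the pair $(\bar A,\bar A)$ satisfies the constraint. Strict concavity of $\log\det$ forces $A=B$.

\emph{Step 2: first order conditions.} Put $D=\diag(v_i)$ and $P=D^{1/2}AD^{1/2}$. Then $P_{ii}=v_i$ and $\Tr P^2=((A\circ A)v,v)$. Every positive definite matrix arises in this way from a correlation matrix and a positive vector. Hence $P$ solves the scale invariant problem
\begin{equation}\label{prob}
\text{maximize }\ \log\det P-\sum_i\log P_{ii}\quad\text{subject to }\ P>0,\ \ \Tr P^2\ge\theta\sum_iP_{ii}^2 .
\end{equation}
The gradient $2(P-\theta D)$ of the constraint is nonzero. So $P^{-1}-D^{-1}+\mu(P-\theta D)=0$ for some $\mu\ge0$. Here $\mu\ne0$, because $P$ is not diagonal. Replacing $v$ by $\sqrt\mu\,v$, we get
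\[
P+P^{-1}=D^{-1}+\theta D .
\]
The right side is diagonal and commutes with the irreducible matrix $P$, so it equals $dI$ for a number $d$. Thus the eigenvalues $\lambda_i$ and the diagonal entries $v_i$ of $P$ satisfy
\begin{equation}\label{two}
\lambda_i+\lambda_i^{-1}=d,\qquad\theta v_i+v_i^{-1}=d .
\end{equation}
Since $P$ is not scalar, the $\lambda_i$ take exactly two values, $b>1$ and $1/b$. The $v_i$ are either all equal, or take two values on opposite sides of $\theta^{-1/2}$.

\emph{Step 3: second order conditions.} By the Schur--Horn theorem, a real symmetric matrix with spectrum $\lambda$ and diagonal $v$ exists if and only if $\lambda$ majorizes $v$. For our $P$, the $r-1$ inequalities between partial sums are all strict. Indeed, equality in the $j$th one would mean that a coordinate projection $\Pi$ maximizes $\Tr\Pi P$ among the orthogonal projections of rank $j$. Then $\Pi$ would commute with $P$, contrary to irreducibility.

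Consequently every nearby pair of vectors with equal sums is realized by a positive definite matrix. So $(\lambda,v)$ is a local maximum of $\sum\log\lambda_i-\sum\log v_i$ on the set
\begin{equation}\label{mfd}
\sum\lambda_i=\sum v_i,\qquad\sum\lambda_i^2=\theta\sum v_i^2 .
\end{equation}
The two constraints have independent gradients, because $\lambda$ is not constant. By (\ref{two}), the Lagrange function
\[
\sum_i\Big(\log\lambda_i+\frac{\lambda_i^2}2-d\lambda_i\Big)-\sum_i\Big(\log v_i+\frac{\theta v_i^2}2-dv_i\Big)
\]
is stationary. Its Hessian is diagonal, with entries $1-\lambda_i^{-2}$ and $v_i^{-2}-\theta$, and it must be nonpositive on the tangent space of (\ref{mfd}).

If $\lambda_i=\lambda_j=b$ with $i\ne j$, then moving these two coordinates by opposite amounts is a tangent direction on which the Hessian is positive. The same happens if $v_i=v_j<\theta^{-1/2}$. Hence $b$ is a simple eigenvalue, and if $v$ is not constant, its smaller value occurs once. Put $p=r-1$ and rescale so that $\Tr P=r$. Up to order,
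\[
\lambda=(1+p\rho,1-\rho,\dots,1-\rho),\qquad v=(1-pu,1+u,\dots,1+u),
\]
where $0<\rho<1$ and $0\le u<1/p$.

\emph{Step 4: $u=0$.} For vectors of this form, (\ref{mfd}) reads $1+p\rho^2=\theta(1+pu^2)$. It defines an increasing function $\rho(u)$ with $\rho'=\theta u/\rho$. The objective equals $\psi(\rho)-\psi(-u)$, where
\[
\psi(z)=\log(1+pz)+p\log(1-z),\qquad\psi'(z)=-\frac{prz}{(1+pz)(1-z)} .
\]
Its derivative along the curve is
\[
pru\Big(\frac1{(1-pu)(1+u)}-\frac\theta{(1+p\rho)(1-\rho)}\Big).
\]
For $u>0$ this has the sign of
\[
(1+p\rho)(1-\rho)-\theta(1-pu)(1+u)=2(1-\theta)+(p-1)(\rho+\theta u),
\]
where we used the constraint. The last expression is negative if $p=1$, and strictly increasing in $u$ if $p\ge2$. In neither case is there a local maximum with $u>0$.

Thus $u=0$, $\rho=\rho_r(\theta)$, and $A=P=(1-\rho)I+r\rho\,zz^T$ for a unit vector $z$. The unit diagonal gives $z_i=\pm r^{-1/2}$, and $\rho<1$ gives $r>\theta$.
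\end{proof}

Adding identity blocks changes neither $\cE$ nor the constraint, and in each size $s>\theta$ a minimizer exists by compactness. So Lemma \ref{l:opt} gives $J_2(\theta)=\inf_{r>\theta}F_r(\theta)$. It remains to compare the functions $F_r$. Put $t=\theta-1$, $p=r-1$ and $\rho=\sqrt{t/p}$.

First fix $\theta$ and let $r>\theta$ be real. Differentiating (\ref{Fr}), we find
\[
\frac2\rho\,\frac{\partial F_r}{\partial r}=h(\rho)-\frac1{1+\sqrt{pt}},
\]
where
\[
h(\rho)=-\frac{2\log(1-\rho)}\rho-\frac1{1-\rho}=1-\sum_{j\ge2}\frac{j-1}{j+1}\rho^j .
\]
As $r$ runs over $(\theta,\infty)$, the right side of the first identity increases strictly from $-\infty$ to $1$. Therefore
\begin{equation}\label{uni}
r\mapsto F_r(\theta)\text{ first strictly decreases and then strictly increases.}
\end{equation}
In particular, the infimum over the integers is attained, and (\ref{J2}) follows.

Next fix an integer $r\ge2$ and differentiate in $\theta$. We have
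\[
\frac1{2F_r'}=\frac{(1+p\rho)(1-\rho)}r=\frac{1-t+(p-1)\sqrt{t/p}}r>0 .
\]
Hence, with a coefficient $e_r$ that depends only on $r$,
\[
\frac1{2F_{r+1}'}-\frac1{2F_r'}=\frac{t-1}{r(r+1)}+e_r\sqrt t .
\]
This quadratic polynomial in $\sqrt t$ has exactly one positive root, and it is negative before that root. Moreover, $F_{r+1}-F_r$ tends to $0$ as $\theta\downarrow1$ and to $-\infty$ as $\theta\uparrow r$. So this difference first increases and then decreases. It has a single zero $\theta_r\in(1,r)$, is positive before it and negative after it, and
\begin{equation}\label{kink}
F_{r+1}'(\theta_r)<F_r'(\theta_r).
\end{equation}
Since $F_2(3/2)=F_3(3/2)=\log2$, we have $\theta_2=3/2$.

Let $r\ge3$. At $\theta_{r-1}$ we have $F_{r-1}=F_r$, so $F_{r+1}>F_r$ there by (\ref{uni}). This means that $\theta_{r-1}<\theta_r$. Again by (\ref{uni}), for each $\theta$ we have $F_{r+1}(\theta)>F_r(\theta)$ for all large $r$, so $\theta_r\to\infty$. If $\theta_{r-1}<\theta<\theta_r$, then $F_{q+1}(\theta)>F_q(\theta)$ for integers $q\ge r$, and $F_{q+1}(\theta)<F_q(\theta)$ for integers $q\in(\theta,r)$. Thus $r$ is the only minimizer. By (\ref{kink}), $J_2$ has a corner at each $\theta_r$, $r\ge2$.\qed

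\section{Proof of Theorem \ref{t3}}

The size $s$ in Lemma \ref{l:red} depends on the accuracy. We therefore need a stable form of Lemma \ref{l:opt} that is uniform in the size.

\begin{lem}\label{l:stab}
Let $\theta_{r-1}<\theta<\theta_r$, $\rho=\rho_r(\theta)$ and $\eps>0$. There is $\kappa>0$ with the following property. If correlation matrices $A,B$ of any common size satisfy
\[
\lmax(A\circ B)\ge\theta-\kappa,\qquad\cE(A,B)\le J_2(\theta)+\kappa,
\]
then there is a set $S$ of $r$ indices such that $|A_{ij}|$ and $|B_{ij}|$ are within $\eps$ of $\rho\,\mathbf 1_{\{i,j\in S\}}$ for all $i\ne j$.
\end{lem}

\begin{proof}
We take $\kappa<\min\{1,(\theta-1)/2\}$, and the constants below depend only on $\theta$. For small $\delta>0$, let $F$ be the set of indices $i$ such that $|A_{ij}|>\delta$ for some $j\ne i$. By (\ref{apriori}), $|F|\le C/\delta^2$. Put
\[
A'=A_F\oplus I,\qquad B'=B_F\oplus I,\qquad\Delta^2=\|A-A'\|_{HS}^2+\|B-B'\|_{HS}^2\le C .
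\]
The function $-\log\det$ is strongly convex on $\{0<A\le C\}$, with a modulus independent of the size. Its gradient at $A'$ is orthogonal to $A-A'$, and likewise for $B$. Hence, for some $c_1>0$,
\[
\cE(A,B)\ge\cE(A_F,B_F)+c_1\Delta^2 .
\]
On the other hand,
\[
A\circ B=\begin{pmatrix}A_F\circ B_F&Z\\Z^T&I+Z'\end{pmatrix},\qquad\|Z\|,\|Z'\|\le\delta\Delta\le C\delta .
\]
For small $\delta$ the set $F$ is nonempty, and $\lambda=\lmax(A\circ B)$ is an eigenvalue of $A_F\circ B_F+Z(\lambda-1-Z')^{-1}Z^T$. So
\[
\lmax(A_F\circ B_F)\ge\theta-\kappa-C\delta^2\Delta^2 .
\]
Since $J_2$ is locally Lipschitz, these estimates give
\[
J_2(\theta)+\kappa\ge J_2(\theta)-C\kappa+(c_1-C\delta^2)\Delta^2 .
\]
Fix $\delta$ so small that $C\delta^2\le c_1/2$. Then $\Delta^2\le C\kappa$.

Suppose now that the lemma fails along a sequence with $\kappa\to0$. The blocks $A_F,B_F$ have bounded size, so a subsequence of them converges. The limit satisfies the constraint in (\ref{J}) and has cost at most $J_2(\theta)$. By Lemma \ref{l:opt} and Theorem \ref{t2}, both limiting matrices equal $C_r(\rho)\oplus I$, up to signs and a common permutation. As $\Delta\to0$, this is a contradiction.
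\end{proof}

Let $\theta=\theta(x)$. We may assume that $\eps<\rho/2$. Take $\kappa$ from Lemma \ref{l:stab}, and then $s$ from Lemma \ref{l:red} with $\theta'=\theta-\kappa$ and $L=J_2(\theta)+\kappa$. By Lemma \ref{l:red}, (\ref{gram}) and a union bound, the following two statements hold outside an event of probability at most $e^{-Ln+o(n)}$.

First, if $\lmax\ge x$, then $\lmax(H(S_1))\ge\theta-\kappa$ for some set $S_1$ of $s$ indices. Second, $\cE(A_1(S'),A_2(S'))\le J_2(\theta)+\kappa$ for every set $S'$ of at most $s+2$ indices.

By Theorem \ref{t1} and the continuity of $\cI_+$ at $x$, we have $\PP\{\lmax\ge x\}=e^{-nJ_2(\theta)+o(n)}$. So both statements hold with conditional probability tending to one. When they do, Lemma \ref{l:stab} applied to $S_1$ gives a set $S\subset S_1$ of $r$ indices. For any $\al\ne\beta$, the lemma also applies to $S_1\cup\{\al,\beta\}$, by interlacing. The set of $r$ indices that it produces contains $S$, because all overlaps within $S$ exceed $\rho/2$ in modulus. Hence it equals $S$, and the required estimate holds for the pair $\al,\beta$.\qed

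\end{document}
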